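# When Does a Satellite Help? Tight Approximability of Age-Aware Monitoring on Given UAV Routes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the remote monitoring model of Kang, Tripathi and Brinton. IoT sensors, UAVs and a satellite with Markov visibility send non-preemptive multi-packet updates over one unreliable channel. Each UAV follows a given cyclic route and advances only when it delivers an update. Let $q$ be the largest number of stops on one route that see the same cell. We give a convex program that determines the minimum weighted average Age of Information (AoI), over all causal policies, within a factor $O(q)$, and a policy that attains this guarantee. The factor depends on no other system parameter. The program also estimates the gain from the satellite within a factor $O(q)$. On general graphs with arbitrarily many UAVs, neither polynomial-time estimate can be improved by more than a constant factor unless P = NP. For large $q$, it is even NP-hard to distinguish a satellite that is exactly useless from one that divides the optimal AoI by $\Omega(q)$.

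## I. Introduction

A satellite image refreshes a whole region at once, but it occupies the channel for a long time and is lost if the satellite disappears during the transfer. Ground sensors and UAVs send shorter updates about smaller areas. Kang, Tripathi and Brinton [1] combined these modalities in one model and asked whether the satellite should be used, given the sensors and the UAV mobility patterns. They compared stationary randomized policies by peak age and proposed a Max-Weight policy, without an optimality ratio for either.

A comparison within one policy class does not determine what the satellite is worth to a well-run system. This paper addresses the following question:

> ***For given sensors and UAV routes, how accurately can one compute the best achievable freshness, and the part of it that is due to the satellite?***

The answer depends on a distinctive rule of [1]: a UAV moves only after it transmits. The scheduler therefore decides where each UAV waits. It can hold UAVs in front of important cells until the satellite disappears, and it can synchronize UAVs whose routes overlap. Both abilities can be worth an unbounded factor. We show that the first can be exploited efficiently, while the second makes the problem hard.

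### A. Related works

For independent sources with single-packet updates, randomized and Max-Weight policies are within constant factors of optimal [2]. Zhao, Tripathi and Kadota [3] prove such guarantees for mixed update sizes when packets of different updates may be interleaved. An index heuristic for heterogeneous sizes appears in [4]. The quadratic cost of blocking the channel, which we also use, goes back to Kenyon and Schabanel's work on data broadcast [5].

For static overlapping footprints and unit durations, Cohen et al. [6] obtain a factor 2 from a convex program in the update rates. They also prove exact optimization NP-hard by a reduction from exact cover. Tripathi and Modiano [7] give constant-factor policies for correlated sources, and Sun and Pappas [8] treat overlapping coverage as a constrained Markov decision process. Our program extends the rate program of [6].

For mobile sensing, Tripathi, Talak and Modiano [9] design the trajectory of one agent, with a ratio proportional to a mixing time. Smith, Schwager and Rus [10] control the speeds of robots on given closed paths by linear programming, for a different objective and without a shared channel. We know of no earlier approximation guarantee or inapproximability result for average AoI with cyclic routes in the model of [1].

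### B. Summary of Contributions

All results concern given cyclic routes and two-state Markov visibility.

- We derive a convex lower bound on the average AoI of every causal policy (Lemma III.1).
- We construct a policy within $O(q)$ of this bound (Theorem IV.1). This is a constant factor whenever each route sees each cell a bounded number of times per lap. Weights, overlaps, update sizes, reliabilities and the two visibility rates are arbitrary.
- We show that the coverage fractions used in [1] do not determine the optimum within any constant factor, and that stationary randomized policies can lose an unbounded factor. Both happen already for $q=1$ (Proposition IV.3).
- We prove that order $q$ is the polynomial-time limit for estimating both the optimum and the satellite's gain, on general graphs with many UAVs, unless P = NP (Theorem V.2).

## II. System Model and Problem Formulation

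### A. Network Model

The cells $m\in\mathcal V$ have weights $\alpha_m>0$ that sum to one. Each terrestrial node $k$ has a cyclic route of $R_k$ *stops*. An update made at stop $i\in\mathbb Z_{R_k}$ covers a set of cells $F_k(i)$. When it is delivered, the node moves to stop $i+1$.

An IoT sensor has $R_k=1$. For a UAV in [1], the route is a walk in the mobility graph and $F_k(i)$ is an $r_k$-hop neighborhood. Our upper bounds allow arbitrary sets. Define
$$c_{m,k}=|\{i: m\in F_k(i)\}|,\qquad q=\max_{m,k}c_{m,k}\ge1 .$$

### B. Communication Model

Time is slotted, and at most one node transmits in a slot. An update of node $k$ has $l_k$ packets, and each packet transmission succeeds independently with probability $p_k$. As in [1, Sec. II], the node keeps the channel until its update is complete. The mean duration is $s_k=l_k/p_k$.

Visibility $M(t)\in\{0,1\}$ is an independent Markov chain. It leaves state 1 with probability $\lambda_A$ and state 0 with probability $\lambda_U>0$. A maximal run of zeros is an *outage*. The mean length, time fraction and frequency of outages are
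$$H=1/\lambda_U,\qquad \pi_U=\frac{\lambda_A}{\lambda_A+\lambda_U},\qquad \kappa=\pi_U/H .$$
For an always visible satellite, take $\lambda_A=0$ and $H=1$.

A satellite *attempt* starts in a visible slot. It refreshes every cell if it delivers $l_{\rm sat}$ packets before the next outage, and it fails otherwise. Attempts are i.i.d., with success probability and mean duration
$$\gamma=\frac{p_{\rm sat}^{\,l_{\rm sat}}(1-\lambda_A)^{l_{\rm sat}-1}}{(p_{\rm sat}+\lambda_A-p_{\rm sat}\lambda_A)^{l_{\rm sat}}},\qquad s_0=\frac{1-\gamma(1-\lambda_A)}{\lambda_A}.$$
When $\lambda_A=0$, we have $s_0=l_{\rm sat}/p_{\rm sat}$.

Let $X$ be the duration of an update, attempt or outage, with mean $s$. Given any history, its remaining duration has mean at most $s$. Such a variable is dominated in convex order by an exponential variable with the same mean [11, Ch. 3]. Hence
$$\mathbb E X^2\le 2s^2,\qquad \mathbb E e^{\xi X}\le \frac1{1-\xi s}\quad(\xi<1/s).\tag{1}$$

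### C. Age of Information and Policy Objectives

The age $A_m(t)$ is $t$ minus the starting slot of the freshest update covering $m$ that was delivered before slot $t$. Write
$$\langle Z\rangle=\limsup_{T\to\infty} \frac1T\sum_{t<T}\mathbb E Z(t),\qquad J_\pi=\Big\langle\sum_m\alpha_mA_m\Big\rangle .$$
A causal policy $\pi$ may use $M(t)$, the entire past and private randomness, and it may idle.

Let $J^*=\inf_\pi J_\pi$, which we assume finite. Let $J^\circ$ be the optimum without the satellite. When $J^\circ$ is finite, the *satellite gain* is
$$G=J^\circ/J^*\ge1 .$$

The symbol $\lesssim$ hides only absolute constants. For running times, routes are listed explicitly and packet counts are given in unary.

## III. AoI Analysis: Lower Bound

We describe a policy by the following nonnegative variables:

- $y$ is the number of satellite attempts per slot.
- $\rho_k$ is the number of laps of node $k$ per slot.
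- $n_k$ is the mean number of full laps of node $k$ per outage.
- $z_k(j,\ell)$, for $1\le\ell\le R_k$, is the probability that its remaining updates in an outage form the *arc* $j,\dots,j+\ell-1$.

The mean number of uses of stop $i$ per outage is then
$$u_k(i)=n_k+\sum_{\text{arcs }(j,\ell)\ni i}z_k(j,\ell).$$
The constraints are
$$\sum_kR_ks_k\rho_k+s_0y\le1,\tag{C1}$$
$$(1-\gamma)y\le\kappa,\tag{C2}$$
$$\kappa\, u_k(i)\le\rho_k\quad\text{for all }k,i,\tag{C3}$$
$$\sum_{j,\ell}z_k(j,\ell)\le1\quad\text{for all }k,\tag{C4}$$
$$\sum_k\min\{s_k,H\}\sum_iu_k(i)\le2H.\tag{C5}$$
The objective is
$$\Phi=1+B+\sum_m\alpha_m(a_m+\pi_Ub_m),\qquad B=\sum_kR_k\rho_ks_k^2+ys_0^2,$$
where
$$a_m=\frac1{\gamma y+\sum_kc_{m,k}\rho_k},\qquad b_m=\frac H{1+\sum_k\sum_{i:\,m\in F_k(i)}u_k(i)} .$$

The term $B$ measures the ageing caused by long transmissions. The term $a_m$ is the mean time between refreshes of cell $m$, and $b_m$ is its counterpart within outages. The objective is convex and the constraints are linear. Let $\Phi^*$ be the minimum.

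**Lemma III.1.** *For every causal policy $\pi$, the long-run frequencies along a suitable sequence of horizons form a feasible point with $\Phi\le7J_\pi$. In particular, $J^*\ge\Phi^*/7$.*

All proofs are in the Appendix.

## IV. Staged Scheduling Policy

Fix a feasible point with $\Phi<\infty$, and let $\varepsilon=10^{-3}$. The policy generates *requests* for stops and serves them from a priority queue.

We say that **Case II** holds if
$$0<\pi_U\le1/5\quad\text{and}\quad\gamma yH\ge1 .$$
Here the system relies on a satellite that is usually visible, so it must prepare for outages. Otherwise **Case I** holds.

### A. Timetables and Launches

In Case I, every node is *cruising*. In Case II, nodes with $s_k>H$ are switched off. Each remaining node is *cruising* if $n_k\ge1$ and *staged* if $n_k<1$.

For a staged node, add $n_k$ to $z_k(0,R_k)$ and set $n_k=0$. This preserves $u_k$ and leaves $\sum z_k\le2$. We can therefore choose spacings $d_k(i)$ with
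$$\sum_id_k(i)=1,\qquad d_k(i)\ge\frac1{2R_k}+\frac14\sum_\ell z_k(i,\ell).$$
For a cruising node, take $d_k(i)=1/R_k$.

Unroll each route, so that its stops are indexed by $j\in\mathbb Z$. Place *marks* $x_k(j)$ on the real line with $x_k(j)-x_k(j-1)=d_k(j)$, reading the argument of $d_k$ modulo $R_k$. Each node has a real *phase* $\varphi_k$, and the initial phases are independent and uniform on $[0,1)$. The *scheduled stop* is the $j$ with $x_k(j-1)\le\varphi_k<x_k(j)$.

In Case I, the phase advances by $\varepsilon\rho_k$ in every slot. In Case II, it advances by $\varepsilon\rho_k$ in a visible slot and by $\varepsilon n_k/H$ in an outage slot. Thus staged phases are frozen during outages.

There are two kinds of request, both issued at the start of a slot.

1. **Regular request.** In the slot in which $\varphi_k$ reaches $x_k(j)$, request stop $j$ with *rank* $s_k$.
2. **Launch.** In each outage slot, a staged node with scheduled stop $j$ selects at most one length $\ell$, with probability $\varepsilon^2z_k(j,\ell)/(Hd_k(j))$ for each $\ell$. It then requests stops $j,\dots,j+\ell-1$ with rank $\ell s_k$.

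The launch probabilities in a slot sum to at most $4\varepsilon^2/H$. A staged node thus lingers in front of useful arcs and occasionally runs ahead of its timetable during an outage.

A stop may be requested several times, but it is served only once. Its first request is called *fresh*. The stop is *pending* from then until delivery, and its rank is the least rank of its requests so far.

### B. Channel Access

Let $T_0=\lceil16/y+H\rceil$ in Case I and $T_0=\lceil16/y\rceil$ in Case II. The satellite becomes *due* $T_0$ slots after its previous attempt ends. If $\gamma y=0$, it is never due.

After a terrestrial update of duration $X$, all terrestrial nodes *rest* for $X$ slots. Whenever the channel is free, the policy acts as follows.

1. If the satellite is due and visible, start an attempt.
2. Otherwise, if no rest is in progress, serve a pending stop of least rank. Break ties within a node in route order.
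3. If neither is possible, idle.

Whenever a stop is requested, its predecessor has been served already or has a request of no larger rank. Hence every node is served in route order.

To initialize, move each node to its scheduled stop and wait for a visible slot. Call that slot time 0. This preliminary period does not affect long-run averages.

### C. Performance Guarantee

**Theorem IV.1.** *For every feasible point with $\Phi<\infty$, the staged policy satisfies*
$$\langle A_m\rangle\lesssim1+B+q\,(a_m+\pi_Ub_m)\quad\text{for every cell }m.$$
*Consequently, there is an absolute constant $C$ such that*
$$\Phi^*/7\le J^*\le Cq\,\Phi^*.$$

Standard convex programming finds a point with $\Phi\le2\Phi^*$ in polynomial time. The same bounds hold for $J^\circ$ and the minimum $\Phi^\circ$ of the program with $y=\pi_U=0$. Taking the ratio of the two computed values gives the last part of the next statement.

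**Corollary IV.2.** *In polynomial time one can compute the parameters of a policy with $J_\pi\lesssim qJ^*$, and a number $\hat J$ with $J^*\le\hat J\lesssim qJ^*$. If $J^\circ<\infty$, one can also compute $\hat G$ with $G/q\lesssim\hat G\lesssim qG$.*

### D. Why Staging Is Needed

The analysis of randomized policies in [1] represents a route by its coverage fractions, which here are $c_{m,k}/R_k$. These do not record the order of the stops.

**Proposition IV.3.** *For every $K\ge2$, there are two systems with $K$ UAVs and $q=1$ that differ only in the order of the cells along a cycle. They have the same coverage fractions, but $J^*\lesssim1$ in the first and $J^*\gtrsim K$ in the second. In the first, every stationary randomized policy has $J_\pi\gtrsim K$, even if its scheduling probabilities depend on $M(t)$.*

## V. Hardness of the Satellite Question

Call a graph *$\delta$-far* if every 3-coloring leaves at least a fraction $\delta$ of its edges monochromatic. Petrank [12] showed that, for some absolute $\delta\in(0,1)$, SAT reduces in polynomial time to distinguishing 3-colorable graphs from $\delta$-far graphs.

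Take a graph with an ordered edge set $E$ and no isolated vertices. Create $n=6|E|$ cells
$$(e,c,\sigma),\qquad e\in E,\quad c\in\mathbb Z_3,\quad\sigma\in\{0,1\}.$$
Each vertex has a UAV responsible for its incident edges. Each edge has one more UAV responsible only for that edge. Thus every edge has three UAVs.

A route consists of three blocks $c=0,1,2$. In block $c$, the UAV passes $q$ times through the cells $(e,c,0),(e,c,1)$ of its edges, in order. Consecutive stops are declared adjacent in the mobility graph. Each update takes one slot and covers only the current cell.

**Lemma V.1.** *If the graph is 3-colorable, some schedule refreshes each of these cells exactly once every $n$ slots. If it is $\delta$-far, their mean age is at least $\delta^2qn/36$ under every policy. The lower bound persists if we add nodes that cover other cells, or a satellite with $l_{\rm sat}\ge qn$.*

**Theorem V.2.** *There is an absolute $c_0>0$ such that, for every fixed integer $q>1/c_0$, a polynomial-time algorithm for any of the following tasks would imply P = NP:*

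*(a) computing $\hat J$ with $J^*\le\hat J\le c_0qJ^*$;*

*(b) distinguishing $G=1$ from $G\ge c_0q$;*

*(c) computing $\hat G$ with $G/(c_0q)\le\hat G\le c_0qG$.*

*This holds with reliable one-packet UAV updates, sensing radius zero, three routes through each cell and an always visible satellite. Parts (a) and (b) hold with equal weights.*

Parts (a) and (c) match the two estimates in Corollary IV.2. In (a) and (b), $q$ may also be any fixed power of $n$. The total route length is $N=3qn$, so these gaps can be made $N^{1-\eta}$ for every $\eta>0$.

## VI. Conclusion

For given cyclic routes, the optimal average AoI and the satellite's gain can be estimated within a factor of order $q$, and no better order is possible unless P = NP. For bounded $q$, one convex program characterizes the sensor–UAV–satellite system up to a constant and yields a policy with the same guarantee.

The constants in our upper bound are large, and we have not optimized them. Our hardness proof uses many UAVs on a general graph, so small fleets or special geometries may allow better ratios. We have not addressed the design of the routes themselves.

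## Appendix

### A. Proof of Lemma III.1

Consider transmissions started before time $T$. By (1), the longest has second moment $O(\log^2T)$, so a transmission that crosses the horizon contributes $o(T)$ below.

The updates that a node starts in one outage use consecutive stops. Split them into full laps and at most one arc. Normalize the expected counts by $T$ for $\rho,y$ and by $\kappa T$ for $n,z$, and pass to a convergent subsequence. If $\kappa=0$, set $n=z=0$.

*Feasibility.* Channel exclusivity gives (C1). Each failed attempt is followed by a new outage, which gives (C2). Each stop is used once per lap, which gives (C3). Constraint (C4) holds by construction.

For (C5), consider an update of node $k$ started in an outage. By (1), the expected number of slots of that outage which it occupies is
$$H\big(1-\mathbb E(1-\lambda_U)^X\big)\ge\frac{Hs_k}{H+s_k}\ge\tfrac12\min\{s_k,H\}.$$
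An outage has $H$ slots on average, so (C5) follows.

*Objective.* Clearly $J_\pi\ge1$. In the $h$-th slot of any transmission, all ages are at least $h$. A transmission therefore costs at least $X^2/2$, and $J_\pi\ge B/2$.

Next, cut time at the deliveries covering $m$. There are $T/a_m+o(T)$ intervals in expectation, and an interval of length $g$ has total age at least $g^2/2$. Cauchy–Schwarz and Jensen's inequality give $J_\pi\ge\frac12\sum_m\alpha_ma_m$.

Finally, cut each outage just after every slot in which an update covering $m$ starts. In expectation, this divides $\pi_UT+o(T)$ slots into at most $\kappa TH/b_m+o(T)$ intervals. The same argument gives $J_\pi\ge\frac12\pi_U\sum_m\alpha_mb_m$.

Adding the four bounds gives $\Phi\le7J_\pi$. ∎

### B. Queueing Delay under the Staged Policy

A node is never more than one lap ahead of its scheduled stop. By (C3), its mean phase speed is at most $2\varepsilon\rho_k$. Attempts start at least $T_0\ge16/y$ slots apart. With (1), this gives
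$$\limsup_T\frac1T\,\mathbb E\sum_{\text{transmissions started before }T}X^2\lesssim B.\tag{2}$$

Let $Q_w(t)$ be the time since the oldest request of rank at most $w$ whose stop is undelivered at time $t$, or zero if there is none. Define $Q'_w$ in the same way, using only requests issued in outage slots.

**Lemma A.1.** *We have $\langle Q_w\rangle\lesssim B+w$. In Case II, if $w\le4H$, then $\langle Q'_w\rangle\lesssim B+\pi_Uw$.*

*Proof.* Attach a duration to every unrolled stop in advance. These durations are independent of $M$ and of the requests. Let $W(t,\tau)$ be the total duration of the distinct stops that receive a request of rank at most $w$ during $[t-\tau,t)$.

*Step 1: a tail bound for $W$.* Condition on the whole path $M$. The request processes of different nodes are then independent, and every phase is uniform modulo 1 at every time. Only nodes with $s_k\le w$ contribute.

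Let $\Delta_k$ be the phase advance in the window and $N_k$ the number of marks reached. By (C1) and (C5),
$$\sum_kR_ks_k\Delta_k\le2\varepsilon\tau .$$
Also $N_k\le2R_k\Delta_k+\mathbf 1\{N_k>0\}$ and $\mathbb EN_k=R_k\Delta_k$.

Let $O_k$ count the other stops of node $k$ included in $W$. They were requested by launches of rank at most $w$, and their marks lie beyond the final phase. Hence $s_kO_k\le w$. Counting all launched stops and using (C5),
$$\sum_k\mathbb E\,s_kO_k\le\frac{\tau\varepsilon^2}H\sum_{k\text{ staged}}s_k\sum_iu_k(i)\le2\varepsilon^2\tau .$$

The variables $Z_k=s_k(\mathbf 1\{N_k>0\}+O_k)$ are independent, lie in $[0,2w]$, and have total mean at most $4\varepsilon\tau$. By (1), $\mathbb Ee^{X/(2w)}\le e^{s_k/w}$. Using $e^x\le1+4x$ on $[0,2]$, we obtain
$$\mathbb E[e^{W/(2w)}\mid M]\le e^{4\varepsilon\tau/w}\prod_k\mathbb E[e^{Z_k/w}\mid M]\le e^{20\varepsilon\tau/w}.$$
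Therefore
$$\mathbb P(W(t,\tau)\ge\tau/8\mid M)\le e^{-\tau/(32w)}.\tag{3}$$

*Step 2: long transmissions.* Give each terrestrial update the size $Y=X$. Give satellite attempt $i$ the size
$$Y_i=2s_0+\sup_{r\ge i}\sum_{h=i}^r(X_h-2s_0)\ \ge X_i ,$$
where the sum runs over attempts. By (1), $\mathbb Ee^{(X_h-2s_0)/(2s_0)}\le2/e<1$. The maximal inequality for nonnegative supermartingales gives $\mathbb EY_i^2\lesssim s_0^2$. Moreover, $Y_i$ is independent of the starting time of attempt $i$.

Let $D(t)$ be the largest value of $8Y$ among transmissions that started at most $10Y$ slots before $t$, or zero if there are none. Each transmission contributes at most $80Y^2$ to $\sum_tD(t)$. Hence $\langle D\rangle\lesssim B$.

*Step 3: the busy period.* Let $\tau$ be maximal such that a stop of rank at most $w$ is pending in every slot of $[t-\tau,t)$. Then $Q_w(t)\le\tau$. By maximality and the priority rule, every terrestrial update started in this window is counted in $W(t,\tau)$.

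Each slot of the window belongs to an attempt, to such an update or its rest, or to one earlier update or its rest. So one of the following holds.

- The earlier update and its rest occupy at least $\tau/4$ slots. Then $\tau\le8X$, and the update started at most $10X$ slots before $t$. Hence $\tau\le D(t)$.
- The attempts $i,\dots,r$ that meet the window occupy at least $\tau/4$ slots. Since $\tau\ge(r-i)T_0\ge16s_0(r-i)$, we get $\tau/4\le Y_i+\tau/8$. So $\tau\le8Y_i$, and attempt $i$ started at most $9Y_i$ slots before $t$. Again $\tau\le D(t)$.
- $W(t,\tau)\ge\tau/4$. Then $W(t,\tau')\ge\tau'/8$ for the power of two $\tau'\in[\tau,2\tau)$.

By (3),
$$\mathbb EQ_w(t)\le\mathbb ED(t)+\sum_{\tau'=1,2,4,\dots}\tau'e^{-\tau'/(32w)}\lesssim\mathbb ED(t)+w .$$

If $Q'_w(t)>0$, the window must also contain an outage slot. In Case II, this has probability at most $2\pi_U+\lambda_A\tau'\le2\pi_U(1+\tau'/H)$. Since (3) is conditional on $M$, we may multiply each term of the sum by this probability. For $w\le4H$, the sum becomes $O(\pi_Uw)$. ∎

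### C. Gaps between Refreshes

Fix a cell $m$. An *event* is the start of a successful attempt, or a fresh request for a stop covering $m$. Each event leads to an update covering $m$ that starts no earlier than the event.

Given a family $\mathcal E$ of events, cut $[0,T)$ just before each of them and call the pieces *gaps*. Put
$$\Gamma(\mathcal E)=\limsup_T\frac1T\,\mathbb E\sum|\text{gap}|^2 .$$
Define $\Gamma_A$ and $\Gamma_U$ by counting only the visible slots, or only the outage slots, of each gap. Adding events cannot increase these quantities, and $\Gamma\le2\Gamma_A+2\Gamma_U$.

Let $Q(t)$ be the time since the oldest event of $\mathcal E$ whose update is undelivered. Then
$$\langle A_m\rangle\le2\langle Q\rangle+3\Gamma(\mathcal E).\tag{4}$$
To see this, let $t_i$ be the latest event whose update is delivered before $t$, and let $g_i$ be the length of its gap. We have $A_m(t)\le t-t_i$. The times with $t-t_i\le2g_i$ contribute at most $3g_i^2$ in total. At any other time, the next event is undelivered and at least $(t-t_i)/2$ slots old.

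A *visible $\tau$-span* is the time interval from the $r$-th to the $(r+\tau-1)$-th visible slot, for a fixed $r$. Outage spans and ordinary spans are defined likewise. Suppose every $\tau$-span of a given type is free of events with probability at most $f(\tau)$. Then, for ordinary, visible and outage spans respectively,
$$\Gamma\lesssim1+\sum_\tau f(\tau),\quad \Gamma_A\lesssim1+\sum_\tau f(\tau),\quad\Gamma_U\lesssim\pi_U\Big(1+\sum_\tau f(\tau)\Big).\tag{5}$$
Indeed, the $h$-th counted slot of a gap ends at least $h-1$ empty spans, and $\sum_{h\le g}(2h-1)=g^2$. For the last bound, note also that $[0,T)$ has at most $2\pi_UT$ outage slots, except with probability exponentially small in $T$.

Let $\mathcal E_1$ consist of the starts of successful attempts.

**Lemma A.2.** *In Case I, if $\gamma y>0$, then $\Gamma(\mathcal E_1)\lesssim B+H+1/(\gamma y)$. In Case II, $\Gamma_A(\mathcal E_1)\lesssim B+1/(\gamma y)$, and an outage $\tau$-span misses $\mathcal E_1$ with probability $O(H^2/\tau^2)$.*

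*Proof. Case I.* Cut time into cycles at the ends of successful attempts. An idle slot in which the satellite is due must be an outage slot, and with probability $\lambda_U$ it is followed by an attempt. So each attempt accounts for at most $T_0+I+X$ slots without terrestrial transmission, where $I$ is dominated by a geometric variable of mean $H$.

This count has conditional second moment $O(T_0^2)$. A cycle reaches its $i$-th attempt with probability $(1-\gamma)^{i-1}$. By Minkowski's inequality, the count for a whole cycle has second moment $O(T_0^2/\gamma^2)$.

Because of the rests, the terrestrial transmission time in a cycle is at most this count plus the duration of the cycle's last update. Cycles occur at rate at most $\gamma/T_0$, and each gap lies in two consecutive cycles. With (2), this gives $\Gamma\lesssim B+T_0/\gamma$.

Finally, $T_0/\gamma\lesssim H+1/(\gamma y)$. This is immediate if $\gamma>1/2$. Otherwise (C2) gives $H\le2/y$.

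*Case II.* The case assumptions, (C1) and (C2) give
$$\lambda_AH\le1/4,\qquad\gamma\ge4/5,\qquad s_0\le H,\qquad T_0\le17H .$$
A *trial* begins when the satellite is due and visible. It consists of a wait for the current terrestrial update, if there is one, followed by an attempt. It is abandoned if an outage intervenes. The remaining update has conditional mean at most $H$, so a trial succeeds with conditional probability at least $\frac34\cdot\frac45=\frac35$.

The visible slots of a gap are covered by attempts, timer periods and waits. Number these pieces backward from the end of the gap, and let $v_i$ be their lengths. Cauchy–Schwarz gives $(\sum v_i)^2\le2\sum i^2v_i^2$.

Given the history at the end of a piece, its index has bounded second moment, because the number of remaining trials is dominated by a geometric variable. Hence $\Gamma_A$ is at most a constant times the long-run rate of $\sum v_i^2$. The waits are disjoint parts of terrestrial updates, so (2) bounds this rate by $O(B+T_0)$.

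Lastly, from any history, the expected time until a newly started attempt succeeds is $O(H)$. Iterating Markov's inequality gives an exponential tail on the scale $H$. An outage span begins at a stopping time and lasts at least $\tau$ slots, which proves the final claim. ∎

Launches use up stops early, so later requests need not be fresh. The next lemma controls this loss. For a staged node $k$ and an unrolled stop $j$, let $h_v$ be the probability that a launch in outage slot $v$ covers $j$, given $M$ and the phase.

**Lemma A.3.** *(a) Fix the initial phase. Then $\theta=\prod_v(1-h_v)$ satisfies $\mathbb E\theta^{-2}\le3$, with the expectation taken over $M$.*

*(b) The same bound holds if we prescribe the phase at the $r$-th outage slot, compute the earlier phases backward, and take the product over earlier outage slots.*

*Proof.* We may assume $\rho_k>0$, since otherwise (C3) excludes launches. Throughout one outage, $h_v$ equals a constant $h\le4\varepsilon^2/H$. If that outage has length $X$, then (1) gives
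$$\mathbb E(1-h)^{-2X}\le\mathbb Ee^{4hX}\le1+8hH .$$
Each visible slot is independently followed by an outage with probability $\lambda_A$. Thus $\mathbb E\theta^{-2}\le\exp(8\lambda_AH\sum h)$, where the sum is over the phases reached after successive visible slots.

These phases are spaced $\varepsilon\rho_k$ apart, and $\varepsilon\rho_k\le d_k(i)$ by (C1). So at most $2d_k(i)/(\varepsilon\rho_k)$ of them have a given unrolled stop $i$ as their scheduled stop. By (C3),
$$\sum h\le\frac{2\varepsilon u_k(j)}{\rho_kH}\le\frac{2\varepsilon}{\kappa H}.$$
Since $\lambda_A/\kappa\le5/4$, we obtain $\mathbb E\theta^{-2}\le e^{20\varepsilon}$. This proves (a).

For (b), note that a geometric visible run is inserted between consecutive outage slots independently with probability $\lambda_U$. Read backward from the $r$-th outage slot, $M$ is therefore an initial segment of the same chain started in state 0. The calculation for (a) applies, with an extra factor at most $1+32\varepsilon^2$ for the current outage. ∎

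For each node that covers $m$ and is not switched off, *designate* a stop $i_k$ that covers $m$ and has the largest $u_k(i)$ among such stops. Summing over these nodes, put
$$\nu=\sum_k\rho_k,\qquad\omega=\sum_ku_k(i_k),\qquad\hat b=\frac H{\max\{1,\omega\}}.$$
Let $\mathcal E_2$ consist of the fresh regular requests for designated stops that have rank at most $2/\nu$. Let $\mathcal E_3$ consist of the fresh requests for designated stops that are issued in outage slots and have rank at most $4\hat b$.

**Lemma A.4.** *Let $\nu>0$. Then $\Gamma(\mathcal E_2)\lesssim1+1/\nu$ in Case I, and $\Gamma_A(\mathcal E_2)\lesssim1+1/\nu$ in Case II.*

*Proof.* By (C1), nodes with $s_k>2/\nu$ contribute at most $\nu/2$ to $\nu$. Among the other nodes, either the cruising group or the staged group contributes at least $\nu/4$. Fix a $\tau$-span, ordinary in Case I and visible in Case II. Summing over that group, put $\mu=\varepsilon\tau\sum\rho_k\ge\varepsilon\tau\nu/4$.

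For cruising nodes, every request is fresh. Given $M$, their phases are independent and uniform modulo 1. The span is therefore empty with probability at most $\prod(1-\varepsilon\rho_k\tau)_+\le e^{-\mu}$.

For staged nodes, the initial phases determine the regular requests for designated stops in the span. Their number $N$ is a sum of independent Bernoulli variables, some deterministic, and has mean $\mu$. Hence $\mathbb P(N\le\mu/2)\le e^{-\mu/8}$.

Given the phases and $M$, these requests are fresh independently, because different occurrences of a stop depend on launch coins in disjoint sets of slots. Their probabilities $\theta_1,\dots,\theta_N$ of being fresh are those of Lemma A.3(a). By $e^{-x}\le x^{-2}$ and convexity,
$$\mathbb P(\text{empty}\mid\text{initial phases})\le\mathbb E\Big[\Big(\sum_i\theta_i\Big)^{-2}\Big]\le3/N^2 .$$

In both cases, (5) applies with $f(\tau)\lesssim\min\{1,(\nu\tau)^{-2}\}$. ∎

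**Lemma A.5.** *In Case II, $\Gamma_U(\mathcal E_1\cup\mathcal E_3)\lesssim\pi_U(1+\hat b)$.*

*Proof.* We first show that an outage $\tau$-span with $\tau\le H$ misses $\mathcal E_3$ with probability $O(\hat b^2/\tau^2)$. This is trivial for $\omega\le1$, so let $\omega>1$.

Ignore cruising nodes with $s_k>4\hat b$ and staged arcs with $\ell s_k>4\hat b$. By (C5), they contribute at most $2H/(4\hat b)=\omega/2$ to $\omega$. Hence the remaining cruising nodes or the remaining staged arcs contribute at least $\omega/4$.

*Cruising nodes.* Here $u_k(i_k)\le n_k+1\le2n_k$, so $\mu=\varepsilon\tau\sum n_k/H\gtrsim\tau/\hat b$. The span meets $S$ outages, where $S-1$ is binomial with mean at most 1. One of these outages contains at least $\tau/S$ slots of the span. By independence and uniformity of the phases, the miss probability is at most
$$\mathbb Ee^{-\mu/S}\le\mathbb ES^2/\mu^2\le5/\mu^2 .$$

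*Staged nodes.* Let $g_k(\psi)$ be the probability, at phase $\psi$, of a launch of rank at most $4\hat b$ that covers the next designated stop. Then
$$\mu:=\tau\sum_k\int_0^1g_k(\psi)\,d\psi\ge\frac{\varepsilon^2\tau}{4\hat b}.$$
Let $\theta_k(v,\psi)$ be the product in Lemma A.3(b) for that stop and outage slot $v$.

For each $v$, consider the outcome that the node's first launch in the span occurs at $v$ and produces an event of $\mathcal E_3$. These outcomes are disjoint. The node's launch probabilities over the span sum to at most $4\varepsilon^2\le1/2$. So, given $M$, it produces an event with probability at least
$$\frac12\sum_v\int_0^1g_k(\psi)\,\theta_k(v,\psi)\,d\psi .$$

The sum of these bounds over $k$ is $\mu\bar\theta/2$, where $\bar\theta$ is an average of the $\theta_k(v,\psi)$ with deterministic weights. Convexity gives $\mathbb E\bar\theta^{-2}\le3$. The nodes are independent given $M$, so the miss probability is at most $\mathbb Ee^{-\mu\bar\theta/2}\le12/\mu^2$.

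This proves the claim for $\tau\le H$. For $\tau>H$, apply it to a subspan of $\lfloor H\rfloor$ outage slots, and use Lemma A.2 as well. We obtain
$$f(\tau)\lesssim\begin{cases}\min\{1,\ \hat b^2/\tau^2\},&\tau\le H,\\ \min\{\hat b^2/H^2,\ H^2/\tau^2\},&\tau>H.\end{cases}$$
Splitting the second range at $H^2/\hat b$ gives $\sum_\tau f(\tau)\lesssim1+\hat b$. Now apply (5). ∎

### D. Proof of Theorem IV.1

Fix $m$ and put $\hat a=\min\{1/\nu,\,1/(\gamma y)\}$. By (2), the events of $\mathcal E_1$ contribute $O(B)$ to $\langle Q\rangle$.

*Case I.* Apply (4) to $\mathcal E_1$ or to $\mathcal E_2$, whichever gives the better bound. Lemmas A.1, A.2 and A.4 yield
$$\langle A_m\rangle\lesssim1+B+\hat a+\min\{1/\nu,H\}.$$
Since $1/a_m\le\gamma y+q\nu$, we have $\hat a\le2qa_m$. For the last term there are three possibilities.

- If $\pi_U=0$, it is at most $H=1$.
- If $\gamma yH<1$, it is at most $\hat a$.
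- If $\pi_U>1/5$, then (C3) gives $b_m\ge H/(1+5q\nu H)$. So the term is at most $6qb_m\le30q\pi_Ub_m$.

*Case II.* Apply (4) to $\mathcal E_1\cup\mathcal E_3$, and include $\mathcal E_2$ if $\nu\ge\gamma y$. Lemma A.1 gives $\langle Q\rangle\lesssim B+\hat a+\pi_U\hat b$. Lemmas A.2 and A.4 give $\Gamma_A\lesssim1+B+\hat a$, and Lemma A.5 bounds $\Gamma_U$. Therefore
$$\langle A_m\rangle\lesssim1+B+\hat a+\pi_U\hat b .$$

The switched-off nodes have $\sum\rho_k\le1/H\le\gamma y$ by (C1), and $\sum_{k,i}u_k(i)\le2$ by (C5). Hence
$$1/a_m\le\gamma y+q(\nu+\gamma y),\qquad H/b_m\le3+q\omega .$$
These give $\hat a\le3qa_m$ and $\hat b\le4qb_m$.

This proves the bound for each cell. Summing with weights $\alpha_m$ and using Lemma III.1 completes the proof. ∎

### E. Proof of Proposition IV.3

Let $K$ UAVs of radius zero travel around a cycle of $K^4$ cells. All updates, including the satellite's, consist of one reliable packet. Set $H=K^3$ and $\pi_U=1/(2K^2)$. There are $K$ *heavy* cells that share weight $1-1/K$ equally, and the other cells share the rest equally.

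In the first system, the heavy cells are consecutive. Take $y=1/2$, $\rho_k=\kappa=1/(2K^5)$ and $n_k=0$, and let $z_k$ put mass 1 on the heavy arc. This point is feasible, with $B=1$ and $a_m\le2$. Also $\pi_Ub_m\le1/2$ on heavy cells and $\pi_Ub_m=K/2$ elsewhere. Thus $\Phi\le5$, and Theorem IV.1 gives $J^*\lesssim1$.

In the second system, the heavy cells are $H$ stops apart. An arc of length $\ell$ contains at most $1+\ell/H$ of them. By (C4) and (C5), their total usage per outage is at most $K+2\le2K$. By convexity, their mean $b_m$ is at least $H/3$. Hence $\Phi^*\ge K/12$, and Lemma III.1 gives $J^*\gtrsim K$.

Now run a stationary randomized policy in the first system. Unless a UAV is never scheduled, its positions at the starts of outages form an irreducible random walk on the cycle. That position is uniform in the long run and independent of the draws in the coming outage. So the empirical $u_k(i)$ does not depend on $i$, and (C5) gives $\sum_ku_k(i)\le2/K\le1$. Hence $b_m\ge H/2$ for all $m$, and Lemma III.1 gives $J_\pi\ge K/28$. ∎

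### F. Proof of Lemma V.1

Call the block containing a UAV's next stop its *color*.

Suppose the graph has a proper 3-coloring. Give each edge UAV the color missing from the endpoints of its edge, and move every UAV to the start of its block. In a *round* of $n$ slots, go through the cells $(e,c,\sigma)$ in lexicographic order and schedule the unique UAV of $e$ that has color $c$. Each UAV makes one pass per round. After $q$ rounds, all colors have increased by one, so the three UAVs of each edge still have distinct colors. The rounds can therefore repeat forever.

Now suppose the graph is $\delta$-far. A UAV responsible for $d$ edges changes color once per $2dq$ updates. Count each change once for each of these edges. The total count over $T$ slots is then at most $T/(2q)+O(|E|)$.

Put $\tau=\lfloor\delta q|E|\rfloor$. On average over $t$, at most $\tau/(2q)\le\delta|E|/2$ edges have a UAV that changed color in $[t-\tau,t)$. At every time, at least $\delta|E|$ edges have endpoints of equal color. So on average at least $\delta|E|/2$ edges lack some color $c$ throughout the window.

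For each such edge $e$, both cells $(e,c,\cdot)$ have age at least $\delta q|E|$. A satellite with $l_{\rm sat}\ge qn$ cannot lower these ages below that value. The mean age is therefore at least
$$\frac{\delta|E|}{6|E|}\cdot\delta q|E|=\frac{\delta^2qn}{36}.\qquad∎$$

### G. Proof of Theorem V.2

The satellite is always visible and has $p_{\rm sat}=1/2$.

(a) Take equal weights and $l_{\rm sat}=qn$. Lemma V.1 gives $J^*\le n$ for a colorable graph and $J^*\ge\delta^2qn/36$ for a far graph.

(b) Take equal weights and $l_{\rm sat}=n$. Satellite information is always at least $n$ slots old. So, after an initial period, at most $h$ cells have age at most $h$, for each $h<n$. Hence $J^*\ge(n+1)/2$.

For a colorable graph, the terrestrial schedule of Lemma V.1 attains this value, so $G=1$. For a far graph, $J^\circ\gtrsim qn$, while using only the satellite gives $J^*\lesssim n$. Hence $G\gtrsim q$.

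(c) Take two graphs, each either colorable or far. Taking disjoint copies preserves these properties, so we may assume that their constructions have $q^3n$ and $n$ cells respectively. Put both constructions on one channel. Give them total weights $q^{-2}$ and $1-q^{-2}$, spread uniformly, and set $l_{\rm sat}=qn$.

Suppose the first graph is colorable and the second is far. Lemma V.1 gives $J^*\gtrsim qn$. Use alternate slots for the rounds of the first construction and for complete laps of the second, whose routes have total length $3qn$. This gives $J^\circ\lesssim qn$. Hence $G\lesssim1$.

Suppose instead that the first graph is far and the second is colorable. Then $J^\circ\gtrsim q^{-2}\cdot q\cdot q^3n=q^2n$. Alternate $q^2$ rounds of the second construction with one satellite update, whose duration $X$ has $\mathbb EX^2\lesssim q^2n^2$. The cells of the first construction then have mean age $O(q^2n)$. Those of the second have mean age at most
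$$n+\frac{\mathbb E(X+n)^2}{q^2n}\lesssim n .$$
Thus $J^*\lesssim n$ and $G\gtrsim q^2$.

For small enough $c_0$, the estimate in (c) separates these two situations. It therefore identifies the colorable graph whenever exactly one of the two is colorable.

We finish with the self-reduction argument of [13]. Given a formula, apply Petrank's reduction to the two restrictions of its first variable, and keep the restriction that the estimate selects. A satisfiable formula remains satisfiable after this step. Repeating for all variables and checking the resulting assignment decides SAT in polynomial time. ∎
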